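# A short proof of global convergence for descent conjugate gradient methods based on secant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narushima and Yabe (2011) used secant conditions to construct conjugate gradient methods with the sufficient descent property. Their main theorem concerns four methods with a nonnegative parameter and a Wolfe line search. It gives $\liminf_{k\to\infty}\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous near it, under bounds on the secant parameters and, for the two multi-step methods, a condition on the denominator. Their proof relies on a theorem of Gilbert and Nocedal.

In this paper, we give a short self-contained proof. We measure each search direction by an exponentially weighted length that depends on the current point. If the gradients stay away from zero, each iteration halves this length up to an additive constant, so the directions are bounded. This one inequality replaces the summability and block arguments of the earlier proofs, and it also proves the Gilbert–Nocedal theorem.

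**Keywords:** Unconstrained optimization, conjugate gradient method, secant condition, sufficient descent, global convergence.

**Mathematics Subject Classification:** 90C30, 90C06

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$, and consider the problem
$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$
A conjugate gradient method for (1.1) computes
$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1), \tag{1.3}$$
where $\alpha_k>0$ and $g_k=g(x_k)$. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm throughout.

Dai and Liao [2] derived a formula for $\beta_k$ from the secant condition. Variants based on other secant conditions were given by Yabe and Takano [9], Zhou and Zhang [10], and Ford, Narushima and Yabe [3]. Narushima and Yabe [8] added to these formulas a correction of the type introduced by Hager and Zhang [5]. The resulting methods satisfy the sufficient descent condition
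$$g_k^Td_k\le-\bar c\,\|g_k\|^2\qquad\text{for all }k, \tag{1.4}$$
with a constant $\bar c>0$. The main result of [8], Theorem 3.5 there, is the global convergence of four of these methods without convexity. Its proof checks Property (∗) of Gilbert and Nocedal [4] for each method and then cites their theorem, which contains the main difficulty.

Gilbert and Nocedal assume that $\|g_k\|$ stays away from zero and argue in three stages. First, the normalized directions $v_k=d_k/\|d_k\|$ satisfy $\sum_k\|v_k-v_{k-1}\|^2<\infty$. Second, a counting lemma produces long blocks of iterations in which more than half of the steps exceed a fixed length. Third, such a block would carry the iterates out of the level set. This approach has also been used in later extensions, for example [6, 7].

The shortest earlier argument that we know, and the closest to ours, is that of Hager and Zhang [5, Lemma 3.1 and Theorem 3.2]. They keep the first stage and use it to bound the total step length over a block. They then estimate products of the $\beta_k$ block by block with the arithmetic–geometric mean inequality, and conclude that $\{d_k\}$ is bounded.

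We bound $\{d_k\}$ by a one-step induction on the weighted length
$$\Psi(x,d)=\|d\|\exp\left(-c\,\frac{x^Td}{\|d\|}\right).$$
No summability lemma, blocks, counting or product estimates are needed, and the bounding lemma involves neither $f$ nor the line search. The insight that a bounded level set limits the growth of the directions is due to [4], and the plan of passing from $|\beta_k|\le C\|s_{k-1}\|$ to bounded directions appears in [5]. Exponential weights are a classical way to obtain a contraction, as in Bielecki's norm for differential equations [1]. We are not aware of an earlier use of $\Psi$ for conjugate gradient methods.

Section 2 recalls the methods. Section 3 proves the main theorem of [8] under slightly weaker hypotheses. Section 4, which is not needed for that proof, treats the Gilbert–Nocedal theorem and the remaining convergence results of [8].

## 2 Conjugate gradient methods based on secant conditions

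In this section, we recall the methods of [8] and their descent property.

### 2.1 The parameters

Fix $t\ge0$ and $\lambda>1/4$. Let $a^\dagger=1/a$ for $a\ne0$, and let $0^\dagger=0$. For a secant pair $(z_{k-1},h_{k-1})$, put
$$w_k=(d_{k-1}^Tz_{k-1})^\dagger\,(z_{k-1}-th_{k-1}).$$
The parameters of [8] can then be written as
$$\beta_k^{DS}=g_k^Tw_k-\lambda\|w_k\|^2g_k^Td_{k-1},\qquad \beta_k^{DS+}=\max\{0,\beta_k^{DS}\}. \tag{2.1}$$
The four methods of the main theorem use $\beta_k^{DS+}$ with the pairs in Table 1.

**Table 1:** Secant pairs

| Method | $z_{k-1}$ | $h_{k-1}$ |
|---|---|---|
| DSDL+ | $y_{k-1}$ | $s_{k-1}$ |
| DSYT+ | $y_{k-1}+\phi_k\dfrac{\max\{0,\theta_{k-1}\}}{s_{k-1}^Tu_{k-1}}u_{k-1}$ | $s_{k-1}$ |
| DSF1+ | $y_{k-1}-\xi_{k-1}y_{k-2}$ | $s_{k-1}-\xi_{k-1}s_{k-2}$ |
| DSF2+ | $y_{k-1}-t\xi_{k-1}y_{k-2}$ | $s_{k-1}-\xi_{k-1}s_{k-2}$ |

Here $\phi_k\ge0$, the vector $u_{k-1}$ satisfies $s_{k-1}^Tu_{k-1}\ne0$, and
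$$\theta_{k-1}=6(f_{k-1}-f_k)+3(g_{k-1}+g_k)^Ts_{k-1},$$
$$\xi_{k-1}=\frac{\delta_{k-1}^2}{1+2\delta_{k-1}},\qquad \delta_{k-1}=\eta_k\frac{\|s_{k-1}\|}{\|s_{k-2}\|},\qquad \eta_k\ge0.$$
For $k=1$, the terms containing $\xi_0$ are omitted.

### 2.2 Descent property and algorithm

The following lemma is from [8]. We include its proof.

**Lemma 2.1.** *With either parameter in (2.1), the directions (1.3) satisfy (1.4) with $\bar c=1-1/(4\lambda)$.*

**Proof.** The claim is clear if $k=0$ or $\beta_k=0$. Otherwise $\beta_k=\beta_k^{DS}$, and with $p=\|w_k\|\,|g_k^Td_{k-1}|$ we have
$$g_k^Td_k+\|g_k\|^2=\beta_k\,g_k^Td_{k-1}\le\|g_k\|p-\lambda p^2\le\frac{\|g_k\|^2}{4\lambda}.\qquad\square$$

**Algorithm 2.1.** *Choose $x_0$ and $0<\sigma_1<\sigma_2<1$. For $k=0,1,\dots$, do the following.*

**Step 1** *Stop if $g_k=0$. Otherwise form $d_k$ from (1.3) and one of the parameters (2.1).*

**Step 2** *Find $\alpha_k>0$ for which the point (1.2) satisfies the Wolfe conditions*
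$$f_{k+1}\le f_k+\sigma_1\alpha_kg_k^Td_k, \tag{2.2}$$
$$g_{k+1}^Td_k\ge\sigma_2g_k^Td_k. \tag{2.3}$$

If the algorithm stops, it has reached a stationary point. We therefore suppose that $g_k\ne0$ for all $k$. By (1.4) and (2.3),
$$d_k^Ty_k\ge(1-\sigma_2)|g_k^Td_k|>0. \tag{2.4}$$

## 3 Global convergence of the methods

In this section, we prove the main theorem. The hypotheses on $f$ are those of [8].

**Assumption 3.1.**

**A1.** *The level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.*

**A2.** *The gradient $g$ is Lipschitz continuous with constant $L>0$ on an open convex set containing $\mathcal L$.*

The set $\mathcal L$ is compact, and by (1.4) and (2.2) it contains every iterate. Hence $\{f_k\}$ decreases to a finite limit, and there are constants $a,\gamma>0$ such that
$$\|x_k\|\le a,\qquad\|g_k\|\le\gamma\qquad\text{for all }k. \tag{3.1}$$

The first lemma is the key step. It holds for arbitrary vectors $g_k$.

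**Lemma 3.1.** *Suppose that (1.2), (1.3) and (3.1) hold with $\alpha_k>0$, and that for some constant $c\ge0$,*
$$0\le\beta_k\le\tfrac12e^{c\|s_{k-1}\|}\qquad\text{for all }k\ge1. \tag{3.2}$$
*Then $\|d_k\|\le2\gamma e^{3ca}$ for all $k$.*

**Proof.** Put $K=e^{ca}$, and define
$$\Psi(x,d)=\|d\|\,e^{-c\,x^Td/\|d\|}\quad(d\ne0),\qquad\Psi(x,0)=0.$$
Let $\|x\|\le a$. Then $\|d\|/K\le\Psi(x,d)\le K\|d\|$. For $d\ne0$ and $v=d/\|d\|$,
$$\|\nabla_d\Psi(x,d)\|=e^{-c\,x^Tv}\,\|v-c(I-vv^T)x\|\le K(1+ca)\le K^2.$$
Since $\Psi(x,\cdot)$ is also continuous at $0$, it is Lipschitz continuous on $\mathbb R^n$ with constant $K^2$.

Because $\beta_k\ge0$ and $x_k-x_{k-1}$ is a positive multiple of $d_{k-1}$, the definition of $\Psi$ gives
$$\Psi(x_k,\beta_kd_{k-1})=\beta_k\,e^{-c\|s_{k-1}\|}\,\Psi(x_{k-1},d_{k-1}).$$
The vectors $d_k$ and $\beta_kd_{k-1}$ are at distance $\|g_k\|\le\gamma$. Thus (3.2) yields
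$$\Psi(x_k,d_k)\le\tfrac12\Psi(x_{k-1},d_{k-1})+K^2\gamma. \tag{3.3}$$
As $\Psi(x_0,d_0)\le K\gamma$, induction gives $\Psi(x_k,d_k)\le2K^2\gamma$. Hence $\|d_k\|\le2K^3\gamma$. $\square$

The weight records how much room is left in the ball $\|x\|\le a$ along the current direction. A long step permits a large $\beta_k$, but it uses up enough room to compensate for it.

The second lemma is the standard estimate of Zoutendijk [11].

**Lemma 3.2.** *Under Assumption 3.1, if the directions generated by Algorithm 2.1 are bounded, then $g_k\to0$.*

**Proof.** By (2.4) and A2, $(1-\sigma_2)|g_k^Td_k|\le L\alpha_k\|d_k\|^2$. Together with (2.2) and (1.4), this gives
$$f_k-f_{k+1}\ge\sigma_1\alpha_k|g_k^Td_k|\ge\frac{\sigma_1(1-\sigma_2)\bar c^{\,2}}{L}\,\frac{\|g_k\|^4}{\|d_k\|^2}.$$
The left-hand side tends to zero. $\square$

The two lemmas give a convergence theorem for a general secant pair.

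**Theorem 3.1.** *Let Assumption 3.1 hold, and consider Algorithm 2.1 with $\beta_k^{DS+}$. Suppose that there are constants $c_1,c_2>0$ such that, for all $k\ge1$,*
$$\|z_{k-1}-th_{k-1}\|\le c_1\|s_{k-1}\|, \tag{3.4}$$
$$|g_{k-1}^Td_{k-1}|\;|d_{k-1}^Tz_{k-1}|^\dagger\le c_2. \tag{3.5}$$
*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Otherwise there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Fix $k\ge1$, and put
$$r=\|s_{k-1}\|\le2a,\qquad\omega=|g_{k-1}^Td_{k-1}|\ge\bar c\,\varepsilon^2.$$
Conditions (3.4) and (3.5) give $\|w_k\|\le c_1c_2r/\omega$, and (2.3) gives $-g_k^Td_{k-1}\le\omega$. Therefore
$$0\le\beta_k^{DS+}\le\gamma\|w_k\|+\lambda\omega\|w_k\|^2\le Cr\le\tfrac12e^{2Cr},\qquad C=\frac{c_1c_2(\gamma+2a\lambda c_1c_2)}{\bar c\,\varepsilon^2}.$$
By Lemma 3.1, $\{d_k\}$ is bounded. Lemma 3.2 then gives $g_k\to0$, a contradiction. $\square$

We now obtain the main theorem.

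**Theorem 3.2.** *Let Assumption 3.1 hold. Algorithm 2.1 satisfies $\liminf_{k\to\infty}\|g_k\|=0$ in each of the following cases, where $\bar\phi$, $\bar m$, $\bar\eta$ and $c_2$ are arbitrary positive constants and the conditions hold for all $k\ge1$.*

**(i)** *The method is DSDL+.*

**(ii)** *The method is DSYT+, $0\le\phi_k\le\bar\phi$, and $|s_{k-1}^Tu_{k-1}|\ge\bar m\|s_{k-1}\|\|u_{k-1}\|$.*

**(iii)** *The method is DSF1+, $0\le\eta_k\le\bar\eta$, and (3.5) holds.*

**(iv)** *The method is DSF2+, $0\le\eta_k\le\bar\eta$, and (3.5) holds.*

**Proof.** We check the conditions of Theorem 3.1. Condition (3.5) is assumed in (iii) and (iv). In (i) and (ii), Table 1 shows that $d_{k-1}^Tz_{k-1}\ge d_{k-1}^Ty_{k-1}$. Hence (2.4) gives (3.5) with $c_2=1/(1-\sigma_2)$.

For (3.4), it suffices to bound every term in Table 1 by a constant multiple of $\|s_{k-1}\|$. We use the same elementary estimates as [8]. First, $\|y_{k-1}\|\le L\|s_{k-1}\|$, which settles (i).

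In (ii), the mean value theorem gives $f_k-f_{k-1}=g(\bar x)^Ts_{k-1}$ for some $\bar x$ on the segment from $x_{k-1}$ to $x_k$. Thus
$$|\theta_{k-1}|=3\left|\{g_{k-1}-g(\bar x)+g_k-g(\bar x)\}^Ts_{k-1}\right|\le3L\|s_{k-1}\|^2, \tag{3.6}$$
so the term containing $u_{k-1}$ has norm at most $(3L\bar\phi/\bar m)\|s_{k-1}\|$.

In (iii) and (iv), the inequality $\xi_{k-1}\le\delta_{k-1}/2$ gives
$$\xi_{k-1}\|s_{k-2}\|\le\frac{\bar\eta}{2}\|s_{k-1}\|,\qquad\xi_{k-1}\|y_{k-2}\|\le\frac{L\bar\eta}{2}\|s_{k-1}\|. \tag{3.7}$$
Hence (3.4) holds in all four cases. $\square$

Theorem 3.2 contains [8, Theorem 3.5]. Parts (i) and (ii) are identical. In parts (iii) and (iv), that theorem assumes
$$\max\{|g_{k-1}^Td_{k-1}|,\ |g_k^Td_{k-1}|\}\,|d_{k-1}^Tz_{k-1}|^\dagger\le c_2,$$
which implies (3.5). The second entry of the maximum is unnecessary because, after truncation, only an upper bound on $\beta_k^{DS}$ is needed.

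## 4 Related convergence results

### 4.1 The theorem of Gilbert and Nocedal

Lemma 3.1 also proves the result of [4] that is quoted without proof as [8, Theorem 3.4].

**Theorem 4.1.** *Let Assumption 3.1 hold, and let (1.2)–(1.3) generate iterates in $\mathcal L$ with $\alpha_k>0$, $\beta_k\ge0$ and $g_k\ne0$. Assume (1.4) and the Zoutendijk condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$. Assume also Property (∗): if $\inf_k\|g_k\|>0$, then there are $b>1$ and $\nu>0$ such that $\beta_k\le b$ for all $k$, and $\beta_k\le1/(2b)$ whenever $\|s_{k-1}\|\le\nu$. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Otherwise $\inf_k\|g_k\|>0$, and Property (∗) gives (3.2) with $c=\nu^{-1}\log(2b)$. By Lemma 3.1, $\{d_k\}$ is bounded. By (1.4), the terms of the Zoutendijk series then stay away from zero, a contradiction. $\square$

### 4.2 The parameters without truncation

Theorems 3.1–3.3 of [8] do not depend on Property (∗), and their proofs are already direct. For completeness, we give those arguments in our notation, under Assumption 3.1.

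Suppose that (3.4) holds and that $\|s_{k-1}\|^2|s_{k-1}^Tz_{k-1}|^\dagger\le c_3$ for all $k\ge1$. Then $\|w_k\|\|d_{k-1}\|\le c_1c_3$. With either parameter in (2.1), it follows that
$$\|d_k\|\le\gamma(1+c_1c_3+\lambda c_1^2c_3^2),$$
and Lemma 3.2 gives $g_k\to0$. This proves [8, Theorem 3.1].

Next let $f$ be uniformly convex with modulus $\mu$ and minimizer $x^*$. Use $\beta_k^{DS}$ with the pairs of Table 1, replacing $\max\{0,\theta_{k-1}\}$ by $\theta_{k-1}$. Keep the bounds on $\phi_k$, $u_{k-1}$ and $\eta_k$ from Theorem 3.2. By (3.6) and (3.7), condition (3.4) holds and
$$s_{k-1}^Tz_{k-1}\ge(\mu-\kappa)\|s_{k-1}\|^2,$$
where $\kappa=0,\ 3L\bar\phi,\ L\bar\eta/2,\ tL\bar\eta/2$ for the four rows, respectively. If $\kappa<\mu$, the preceding paragraph applies, so $\|x_k-x^*\|\le\|g_k\|/\mu\to0$. This proves [8, Theorem 3.2].

Finally, without convexity, take $h_{k-1}=s_{k-1}$ and $z_{k-1}=y_{k-1}+\zeta\|g_k\|^qs_{k-1}$ with $\zeta,q>0$. Condition (3.4) follows from A2 and (3.1). If $\|g_k\|\ge\varepsilon>0$ for all $k$, then (2.4) allows $c_3=1/(\zeta\varepsilon^q)$, which forces $g_k\to0$. Hence $\liminf_{k\to\infty}\|g_k\|=0$, which is [8, Theorem 3.3].

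## 5 Conclusion

We have proved the main convergence theorem of Narushima and Yabe under its original assumptions, with the extra condition for the multi-step methods slightly weakened. The part of the argument that previously required the Gilbert–Nocedal theorem reduces to the single inequality (3.3). This inequality applies to any conjugate gradient iteration with bounded iterates and gradients whose parameters satisfy (3.2).
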